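\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\PP}{\operatorname{P}}
\newcommand{\PE}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\title{In-Place Systematic Resampling Can Slow\\
a Particle Filter to the Rate $n^{-1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systematic resampling performed in place, so that each surviving
particle keeps its index. We construct a four-state hidden Markov model,
independent of the number $n$ of particles, in which the bootstrap filter
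started from an i.i.d.\ sample has an error of exact order $n^{-1/4}$ in
probability after three resampling steps. No central limit theorem can then
hold at rate $\sqrt n$. In a second four-state model, whose transition
probabilities are all positive, the mean square error is of order $n^{-1/2}$
after two steps. Both examples use specially chosen likelihood values, and
both hold however the vacated indices are refilled. At a fixed time, these
exponents are the worst possible under any storage rule, provided that the
likelihoods are positive and bounded and that each sampling step gives them
non-zero variance.
\end{abstract}

\section{Introduction}

A particle filter with $n$ particles is normally expected to be accurate to
order $n^{-1/2}$. Its resampling scheme is chosen to improve the constant in
this rate, and the layout of the particles in memory is left to the
programmer. We show that for systematic resampling
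\cite{madow,carpenter}, a standard choice of layout can reduce the accuracy to
$n^{-1/4}$.

Let $\nu_0$ be the initial distribution of the hidden chain, $q$ its
transition kernel, and $g_k>0$ the likelihood of the observation at time $k$.
The filtering distributions are
\[
 \phi_0(f)=\frac{\nu_0(g_0f)}{\nu_0(g_0)},\qquad
 \phi_k(f)=\frac{\phi_{k-1}q(g_kf)}{\phi_{k-1}q(g_k)} .
\]
The bootstrap filter \cite{gordon} with systematic resampling starts from
i.i.d.\ draws $\xi_0^1,\dots,\xi_0^n$ from $\nu_0$ and repeats three
operations.
\begin{itemize}
\item Form the cumulated weights $G_k^i=\sum_{j\le i}g_k(\xi_k^j)$ and their
total $T_k=G_k^n$. Draw $U_k$ uniformly on $(0,1)$, independently of the past,
and compute the duplication counts
\begin{equation}\label{eq:counts}
 N_k^i=\fl{nG_k^i/T_k+U_k}-\fl{nG_k^{i-1}/T_k+U_k}.
\end{equation}
\item Store $N_k^i$ copies of each $\xi_k^i$ in an array
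$\tilde\xi_k^1,\dots,\tilde\xi_k^n$. We call its positions \emph{slots}.
\item Draw $\xi_{k+1}^i$ from $q(\tilde\xi_k^i,\cdot)$, independently given
the past.
\end{itemize}
The estimate of $\phi_k(f)$ is $\hat\phi_k(f)=n^{-1}\sum_iN_k^if(\xi_k^i)$.
Throughout, the model and the time index are fixed while $n\to\infty$.

Douc, Capp\'e and Moulines \cite{dcm} proved that residual and stratified
resampling never have a larger conditional variance than multinomial
resampling. For systematic resampling they exhibited an input, with two values
in alternation, for which the conditional variance does not tend to zero. They
suggested that such inputs are probably rare. Gerber, Chopin and Whiteley
\cite[Proposition~1]{gcw} later constructed inputs for which almost sure weak
convergence fails. These are the closest results to ours that we know of. Both
concern one resampling step applied to a population arranged for the purpose,
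and they leave open whether a filter can produce a harmful arrangement by
itself. On the positive side, central limit theorems are available for
multinomial and residual resampling \cite{delmoral,chopin,dcm} and, under a
regularity condition on the weights, for one step of stratified resampling
\cite{fj}. The benefits of deliberately reordering the particles are studied
in \cite{gcw,cssv}.

We show that harmful arrangements do arise from an i.i.d.\ start when the
copies are stored \emph{in place}. In our main example they dominate the error
with probability tending to one. The examples rely on arithmetic relations
between the likelihood values, and we make no claim about generic models. Nor
do our lower bounds apply when the copies are listed in the order of their
parents.

Section~\ref{sec:descr} describes the two storage rules.
Section~\ref{sec:basic} explains how in-place storage creates alternating
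patterns, and gives a model with positive transitions in which an error of
constant size has probability at least $cn^{-1/2}$. Section~\ref{sec:large}
contains the main example, whose typical error is $n^{-1/4}$. It also gives a
matching upper bound for every storage rule, under a boundedness and
non-degeneracy condition on the likelihoods.

\section{Description of Storage Rules}\label{sec:descr}

A \emph{storage rule} is any way of assigning the $n$ copies to the $n$ slots.
It may use the whole past and additional randomness, but no future draws. The
rule used at time $k$ has no effect on $\hat\phi_k$. It matters later because
\eqref{eq:counts} depends on the order of the particles.

\subsection{Parental Order}
The copies of $\xi_k^1$ come first, then those of $\xi_k^2$, and so on. This
is the output of the inversion method as presented in \cite{dcm}. A direct
implementation reads from one array and writes to another.

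\subsection{In-Place Storage}
A rule is \emph{in place} if each particle with $N_k^i\ge1$ leaves one copy in
slot $i$. The surplus copies go to the slots with $N_k^i=0$, in any manner.
This is condition (9) of Murray, Lee and Jacob \cite[Section~2.3]{mlj}, whose
algorithms are implemented in the LibBi software. It requires a single array
of states, and only the eliminated particles are overwritten.

Our examples have state space $\{\la,\lb\}\times\{0,1\}$. We call the two
coordinates the \emph{letter} and the \emph{bit}. The following observation
makes the examples independent of the manner of refilling.

\begin{lem}\label{lem:letter}
Suppose that at time $k$ every particle with letter $x$ has weight $\min g_k$.
Then these particles have $N_k^i\in\{0,1\}$. After in-place storage, slot $i$
has letter $x$ if and only if it had letter $x$ before and $N_k^i=1$.
\end{lem}

\begin{proof}
These particles satisfy $ng_k(\xi_k^i)/T_k\le1$, so $N_k^i\le1$. Hence every
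surplus copy carries the other letter.
\end{proof}

\section{Basic Properties of In-Place Systematic Resampling}\label{sec:basic}

\subsection{Integer Weights}
Suppose that $g_k$ takes integer values, and put
\begin{equation}\label{eq:level}
 \delta_k=2n/T_k-1,\qquad L_k^i=\fl{2U_k+\delta_kG_k^i}.
\end{equation}
The sequence $L_k^i$ is monotone in $i$. We call $i$ a \emph{jump} at time $k$
if $L_k^i\ne L_k^{i-1}$. There are at most $|2n-T_k|+1$ jumps. Since
$\fl{nG_k^i/T_k+U_k}=\fl{(G_k^i+L_k^i)/2}$, we have
\begin{equation}\label{eq:parity}
 N_k^i=\tfrac12\left\{g_k(\xi_k^i)+(-1)^{G_k^i+L_k^i}\right\}
 \quad\text{if $g_k(\xi_k^i)$ is odd and $i$ is not a jump.}
\end{equation}

If all weights are $1$ or $3$, then $G_k^i$ has the parity of $i$. Between two
jumps, the particles of weight $1$ therefore survive only in the even slots,
or only in the odd slots. In-place storage leaves them there. It thus turns an
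i.i.d.\ population into a noisy version of the alternating population of
\cite{dcm}.

\subsection{A Counter-Example with Positive Transitions}

In \emph{Model A}, $\nu_0$ is uniform. The kernel $q$ changes the letter with
probability $1/4$ and independently redraws the bit uniformly, so all its
entries are at least $1/8$. The likelihoods are
\[
 g_0(\la,y)=1,\qquad g_0(\lb,y)=3,\qquad g_1(x,y)=1+2y .
\]
Let $f_\lb$ be the indicator of the letter $\lb$. Then $\phi_0(f_\lb)=3/4$ and
$\phi_1(f_\lb)=5/8$.

\begin{thm}\label{thm:A}
In Model A there is $c>0$ such that, for every in-place rule and all large
$n$,
\[
 \PP\left(\hat\phi_1(f_\lb)\le\phi_1(f_\lb)-\tfrac1{20}\right)\ge c\,n^{-1/2}.
\]
\end{thm}

\begin{proof}
Let $\alpha_i$ indicate that slot $i$ has letter $\la$ after the first
resampling. Put $K=\sum_i\alpha_i$, $\beta_i=f_\lb(\xi_1^i)$,
$W_i=g_1(\xi_1^i)$ and $s_k^i=(-1)^{i+L_k^i}$.

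Suppose that $|T_0-2n|\le\sqrt n$. Apart from the $O(\sqrt n)$ jumps,
Lemma~\ref{lem:letter} and \eqref{eq:parity} show that $\alpha_i=1$ exactly
when $\xi_0^i$ has letter $\la$ and $s_0^i=1$. Hence
\[
 \sum_is_0^i=O(\sqrt n),\qquad \sum_i\alpha_is_0^i=K+O(\sqrt n).
\]
The set $\{i:s_0^i=1\}$ has $n/2+O(\sqrt n)$ elements and is a disjoint union
of $O(\sqrt n)$ progressions of difference $2$. By Hoeffding's inequality and
a union bound, outside an event of probability $o(1/n)$, every progression
$J\subset\{1,\dots,n\}$ of difference $2$ contains a number of initial letters
$\la$ within $|J|^{1/2}\log n$ of $|J|/2$. The Cauchy--Schwarz inequality then
gives $K=n/4+O(n^{3/4}\log n)$.

Given the variables of time $0$, the terms $\beta_i(W_i+s_0^i)$ are
independent and bounded, with means $(3/4-\alpha_i/2)(2+s_0^i)$. We apply
Hoeffding's inequality again. On $\{|T_0-2n|\le\sqrt n\}$, outside an event of
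probability $o(1/n)$,
\begin{equation}\label{eq:aligned}
 \frac12\sum_i\beta_i(W_i+s_0^i)=\frac{3n}4-\frac{3K}4+O(n^{2/3})
 =\frac{9n}{16}+o(n).
\end{equation}

It remains to make $s_1^i$ agree with $s_0^i$ for most $i$. Let $\eta=1/1400$
and
\[
 \mathcal A=\left\{T_0=T_1,\ |T_0-2n|\le\eta\sqrt n,\
 \operatorname{dist}(U_1-U_0,\mathbb Z)\le\eta\right\}.
\]
The sequences $(G_0^i)$ and $(G_1^i)$ are independent random walks with the
same law, and they are independent of $(U_0,U_1)$. By the Cauchy--Schwarz
inequality and the central limit theorem,
\[
 \PP(\mathcal A)\ge
 2\eta\,\frac{\PP(|T_0-2n|\le\eta\sqrt n)^2}{2\eta\sqrt n+1}\ge c'n^{-1/2}.
\]
Given $T_0=T_1=t$, the variables $G_0^i$ and $G_1^i$ are i.i.d., each being
$i$ plus twice a hypergeometric variable. Thus
$\PE[(G_0^i-G_1^i)^2\mid\mathcal A]\le2n$. On $\mathcal A$ we have
$\delta_0=\delta_1$ and $|\delta_0|\le\eta/\sqrt n$, so $s_0^i\ne s_1^i$
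implies
\[
 \operatorname{dist}(2U_0+\delta_0G_0^i,\mathbb Z)
 \le2\eta+\eta\,|G_0^i-G_1^i|/\sqrt n .
\]
Given $\mathcal A$ and the two walks, $U_0$ is still uniform. Therefore
$\PP(s_0^i\ne s_1^i\mid\mathcal A)\le(4+2\sqrt2)\eta\le1/200$. By Markov's
inequality, there are at most $n/100$ disagreements with conditional
probability at least $1/2$. When this holds together with \eqref{eq:aligned},
formula \eqref{eq:parity} gives
\[
 \hat\phi_1(f_\lb)=\frac1{2n}\sum_i\beta_i(W_i+s_1^i)+O(n^{-1/2})
 \le\frac9{16}+\frac1{100}+o(1).
\]
For large $n$ this is less than $5/8-1/20$.
\end{proof}

Hence the filter satisfies no exponential deviation bound in Model A. If the
runs for different $n$ are independent, the Borel--Cantelli lemma shows that
almost surely $\hat\phi_1(f_\lb)$ does not converge to $\phi_1(f_\lb)$.

\section{Large-Sample Behavior of the Filter}\label{sec:large}

The event in Theorem~\ref{thm:A} is too rare to exclude a central limit
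theorem. Our main example makes the error large in a typical run.

In \emph{Model B}, the initial letter is $\la$ with probability $3/4$, and the
initial bit is uniform and independent of it. The kernel $q$ keeps the letter
and redraws the bit uniformly. The likelihoods are
\[
\begin{array}{c|cccc}
     &(\la,0)&(\la,1)&(\lb,0)&(\lb,1)\\ \hline
 g_0 &1&1&3&3\\
 g_1 &2&4&1&1\\
 g_2 &1&3&1&3
\end{array}
\]
and one finds $\phi_2(f_\lb)=1/4$. Divided by $10$, the three rows are the
emission probabilities of three symbols of a four-symbol alphabet. The model
therefore comes from a time-homogeneous hidden Markov model and an observation
record of positive probability.

\begin{thm}\label{thm:B}
In Model B, for every in-place rule,
\[
 \lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{x\in\mathbb R}\
 \PP\left(|\hat\phi_2(f_\lb)-x|\le\varepsilon n^{-1/4}\right)=0 .
\]
\end{thm}

The matching upper bound holds on a general state space, under a condition
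that both of our models satisfy.

\begin{assum}\label{ass}\
\begin{enumerate}
\item[(i)] The functions $g_0,\dots,g_k$ are positive and bounded.
\item[(ii)] $\nu_0(g_0^2)>\nu_0(g_0)^2$, and
$\phi_{j-1}\big(q(g_j^2)-(qg_j)^2\big)>0$ for $1\le j\le k$.
\end{enumerate}
\end{assum}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass} there is a constant $C$, depending only on the
model and on $k$, such that for every storage rule, every $n$ and every
bounded measurable $f$,
\[
 \PE\left[\big(\hat\phi_k(f)-\phi_k(f)\big)^2\right]
 \le C\,\|f\|_\infty^2\,n^{-1/2}.
\]
\end{thm}

\subsection{The Lower Bound}

We first describe the mechanism informally. The first resampling step removes
every third $\la$. The number of surviving letters $\la$ to the left of a slot
then has a preferred parity. The second step removes every second $\lb$, so
the remaining letters $\lb$ prefer slots of one parity. The third step favors
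the slots of one parity, which converts this preference into an error. Because
$T_0$ deviates from its mean by about $\sqrt n$, the first step has about
$\sqrt n$ irregularities, and each of them may reverse the preference. The
final count thus receives about $\sqrt n$ contributions of size $\sqrt n$ with
random signs, for a total of order $n^{3/4}$.

The difficulty is that all slots interact through $T_0,T_1,T_2$. We isolate
independent contributions by modifying the initial sample in a way that leaves
these three totals exactly unchanged.

\paragraph{Representation of the filter.}
Let $\alpha_i$ indicate that slot $i$ has letter $\la$ after the first
resampling, and let $K_i=\alpha_1+\dots+\alpha_i$. By Lemma~\ref{lem:letter},
$\alpha_i=N_0^i$ if $\xi_0^i$ has letter $\la$, and $\alpha_i=0$ otherwise.
Let $V_j$ be the weight at time $1$ of the $j$th particle with letter $\la$,
counted from the left, and extend $(V_j)$ to an infinite i.i.d.\ sequence,
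uniform on $\{2,4\}$. Let $W_i=g_2(\xi_2^i)$; these are i.i.d.\ and uniform on
$\{1,3\}$. The initial letters, $(V_j)$, $(W_i)$, $U_0$, $U_1$ and $U_2$ are
mutually independent, and
\begin{equation}\label{eq:G}
 G_1^i=i-K_i+\sum_{j\le K_i}V_j,\qquad G_2^i=\sum_{j\le i}W_j .
\end{equation}
Lemma~\ref{lem:letter}, applied to the letter $\lb$ at time $1$, gives
\begin{equation}\label{eq:Y}
 Y:=n\hat\phi_2(f_\lb)=\sum_{i=1}^n(1-\alpha_i)N_1^iN_2^i .
\end{equation}
We use the notation \eqref{eq:level} for $k=1,2$. None of the cumulated
weights depends on $(U_1,U_2)$.

\paragraph{Exceptional integers.}
Put $\gamma=3n/T_0-2$. For $c\in\mathbb Z$, let
\[
 \lambda(c)=\fl{3U_0+\gamma c},\qquad
 A(c)=\fl{nc/T_0+U_0}=\fl{\frac{2c+\lambda(c)}3}.
\]
The increments of $A$ are $0$ or $1$, since $T_0\ge n$. An initial particle
with letter $\lb$ and $G_0^{i-1}=c$ receives $A(c+3)-A(c)$ copies. Call $c$
\emph{exceptional} if this number is not $2$.

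Suppose that $0<|\gamma|\le1/20$. Then $\lambda$ moves by steps equal to
$\sgn\gamma$, at spacings $\lfloor1/|\gamma|\rfloor$ or
$\lceil1/|\gamma|\rceil$. Each step gives three consecutive integers $c$ with
$\lambda(c+3)\ne\lambda(c)$. For these, $2c+\lambda(c)$ takes each residue
modulo $3$ once, so exactly one of them is exceptional. No other integer is
exceptional. Consecutive exceptional integers are therefore at distance
$1/|\gamma|+O(1)$, this distance is at least $18$, and each exceptional $c$
satisfies
\begin{equation}\label{eq:exc}
 A(c+3)-A(c)=2+\sgn\gamma .
\end{equation}

Define
\[
 Z=(Z_0,Z_1,Z_2)=\sqrt n\,(\gamma,2\delta_1,2\delta_2),\qquad
 \mathcal C_M=\{z\in\mathbb R^3:1/M\le|z_k|\le M,\ k=0,1,2\}.
\]

\begin{lem}\label{lem:Z}
The laws of $Z$ are tight as $n\to\infty$, and all their weak limit points
have densities bounded by a common constant. In particular,
$\lim_{M\to\infty}\limsup_n\PP(Z\notin\mathcal C_M)=0$.
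\end{lem}

\begin{proof}
The number $(T_0-n)/2$ of initial letters $\lb$ is binomial with parameters
$n$ and $1/4$. Thus $T_0=3n/2+O_P(\sqrt n)$, and $0<|\gamma|\le1/20$ with
probability tending to one. There are $O_P(\sqrt n)$ exceptional integers in
$[0,T_0]$, so all but $O_P(\sqrt n)$ of the letters $\lb$ receive two copies.
This gives $K_n=n/2+O_P(\sqrt n)$. By \eqref{eq:G}, the vector
\[
 X=(X_0,X_1,X_2)=n^{-1/2}(T_0-3n/2,\ T_1-2n,\ T_2-2n)
\]
is tight. Given the initial letters and $U_0$, the variables $(T_1-n-K_n)/2$
and $(T_2-n)/2$ are independent symmetric binomials with $K_n$ and $n$ trials.
The bound on the largest atom of a binomial law gives
\[
 \PP(T_0=t_0,\ T_1=t_1,\ T_2=t_2,\ K_n\ge n/4)\le Cn^{-3/2}
\]
for all integers $t_0,t_1,t_2$. Summing over open boxes shows that every limit
law of $X$ has density at most $C$. Finally,
$Z=-(4X_0/3,X_1,X_2)+o_P(1)$.
\end{proof}

\paragraph{Flipping pairs of letters.}
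List the exceptional integers in $[2,T_0-4]$ as $c_1<c_2<\cdots$. Group them
into pairs $(c_{2r-1},c_{2r})$, $1\le r\le R$, discarding the last one if
necessary. Set $R=0$ unless $0<|\gamma|\le1/20$. An integer $c$ has
\emph{type} $\la\lb$ if $G_0^i=c$ for some $i$ and the initial letters in
slots $i+1,i+2$ are $\la,\lb$. Type $\lb\la$ is defined in the same way. A
pair is \emph{good} if one of its members has type $\la\lb$ and the other has
type $\lb\la$. For a good pair $r$, define $i_r$ and $j_r$ by
\[
 G_0^{i_r}=c_{2r-1},\qquad G_0^{j_r}=c_{2r}.
\]
To \emph{flip} this pair is to exchange the initial letters in slots
$i_r+1,i_r+2$, and also those in slots $j_r+1,j_r+2$. The variables $V_j$,
$W_i$ and $U_k$ are kept fixed. Let $\Delta_r$ be the value of $Y$ before this
flip minus its value after it. Put $\Delta_r=0$ if $r$ is not the index of a
good pair.

\begin{lem}\label{lem:flip}
Let $(\epsilon_r)$ be i.i.d.\ uniform on $\{0,1\}$ and independent of all the
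other variables. Then $Y-\sum_r\epsilon_r\Delta_r$ has the same law as $Y$.
\end{lem}

\begin{proof}
A flip changes $G_0^i$ only at $i=i_r+1$ and $i=j_r+1$. There, the old and new
values exceed an exceptional integer by $1$ or $3$. The flip therefore
preserves $T_0$, the exceptional integers, the set of good pairs, and the
indices $i_{r'},j_{r'}$ of every good pair.

Consider an exceptional $c$ of either type. Its two particles together receive
$A(c+4)-A(c)$ copies. In type $\lb\la$, the letter $\lb$ receives
$2+\sgn\gamma$ of them, by \eqref{eq:exc}. In type $\la\lb$ it receives $2$,
because $c+1$ is not exceptional. Passing from $\lb\la$ to $\la\lb$ thus adds
$\sgn\gamma$ to the number of surviving letters $\la$. The two exchanges in a
flip have opposite effects, so
\begin{equation}\label{eq:shift}
 \begin{aligned}
 &K_i\text{ changes by }\pm1 &&\text{for } i_r+2\le i\le j_r,\\
 &K_i\text{ is unchanged} &&\text{for } i\le i_r\text{ and for } i\ge j_r+2 .
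 \end{aligned}
\end{equation}
In particular $K_n$, and hence $T_1$, is unchanged.

With $T_1$, $(V_j)$, $(W_i)$, $U_1$ and $U_2$ fixed, the $i$th term of
\eqref{eq:Y} depends only on $(K_{i-1},K_i)$. Flipping pair $r$ therefore
affects only the terms with $i_r<i\le j_r+2$, and the arguments of those terms
are unaffected by other flips. Consequently, flipping any set of good pairs
decreases $Y$ by the sum of their $\Delta_r$.

Fix $U_0$ and a set of positive integers, and flip all good pairs whose
indices lie in this set. This is an involution on words of length $n$, and it
preserves the number of letters $\la$. It therefore preserves the law of the
initial letters. The lemma follows by conditioning on
$\{r:\epsilon_r=1\}$.
\end{proof}

The next two lemmas show that good pairs are numerous and evaluate their
effect.

\begin{lem}\label{lem:many}
Fix $M$. For large $n$, $R\ge\sqrt n/(2M)$ on $\{Z\in\mathcal C_M\}$.
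Moreover,
\[
 \PP(Z\in\mathcal C_M\text{ and fewer than $R/200$ pairs are good})
 \longrightarrow0 .
\]
\end{lem}

\begin{proof}
On $\{Z\in\mathcal C_M\}$ we have $T_0=3n/2+O(\sqrt n)$, and the exceptional
integers are at most $M\sqrt n+O(1)$ apart. This proves the first claim.

Fix $U_0$ and a value $t$ of $T_0$ compatible with $Z\in\mathcal C_M$. These
determine $R$ and the integers $c_j$. Without conditioning on $T_0=t$, extend
the initial letters to an infinite i.i.d.\ sequence. The walk $G_0^i$ has
steps $1$ and $3$, so it visits $\{c_j-2,c_j-1,c_j\}$. At its first visit, the
types of $c_1,\dots,c_{j-1}$, if any, are already determined. From there it
reaches $c_j$ by steps of size $1$ and then reads $\la\lb$ with probability at
least $(3/4)^2(3/16)>1/10$. The same holds for $\lb\la$.

Each pair is thus good with probability at least $1/100$, conditionally on
which earlier pairs are good. The number of good pairs stochastically
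dominates a binomial variable with parameters $R$ and $1/100$. It is below
$R/200$ with probability at most $\exp(-c\sqrt n)$, where $c>0$ depends only
on $M$. A union bound over the at most $2n+1$ values of $t$ concludes the
proof.
\end{proof}

Let $\sq(x)=(-1)^{\lfloor x\rfloor}$. For $z\in\mathcal C_M$ and
$v\in\mathbb R^2$, put
\[
 H(z,v)=\int_0^{2/(3|z_0|)}\sq(v_1+z_1t)\,\sq(v_2+z_2t)\,dt .
\]
For a good pair $r$, define $v^r\in\mathbb R^2$ by
$v_k^r=2U_k+\delta_kG_k^{i_r}$, $k=1,2$.

\begin{lem}\label{lem:size}
There are events $\mathcal R_n$ with $\PP(\mathcal R_n)\to1$ such that, for
fixed $M$ and large $n$, every good pair satisfies
\[
 |\Delta_r|=\frac{\sqrt n}6\,|H(Z,v^r)|+O(n^{1/3})
 \qquad\text{on }\mathcal R_n\cap\{Z\in\mathcal C_M\}.
\]
The implied constant depends only on $M$.
\end{lem}

\begin{proof}
Let $B(J)$ be the number of initial letters $\lb$ in a set $J$ of slots. Let
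$\mathcal R_n$ be the event that, for every interval $J\subset\{1,\dots,n\}$
with $|J|\le n^{3/5}$ and every $u\in\{0,1,2\}$, each of the following is at
most $n^{1/3}$ in absolute value:
\begin{gather}
 B(J)-|J|/4,\qquad \sum_{i\in J}(V_i-3),\qquad \sum_{i\in J}(W_i-2),
 \label{eq:r1}\\
 \#\{i\in J:G_0^i\equiv u \bmod 3\}-|J|/3,\label{eq:r2}\\
 \sum_{i\in J}(1-\alpha_i)(-1)^{i-K_i}(W_i-2).\label{eq:r3}
\end{gather}
Hoeffding's inequality applies to \eqref{eq:r1}, and to \eqref{eq:r3}
conditionally on $(\alpha_i)$. For \eqref{eq:r2}, let $\zeta$ be either
primitive cube root of unity and let $\mu=(3\zeta+1)/4\ne1$. The variables
$\zeta^{G_0^i}-\mu\zeta^{G_0^{i-1}}$ are bounded martingale differences. Their
sum over $J$ is $(1-\mu)\sum_{i\in J}\zeta^{G_0^i}+O(1)$, so Azuma's
inequality and Fourier inversion modulo $3$ control \eqref{eq:r2}. Each of the
$O(n^2)$ requirements fails with probability at most $C\exp(-cn^{1/15})$.
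Hence $\PP(\mathcal R_n)\to1$.

The rest of the proof is deterministic. Work on
$\mathcal R_n\cap\{Z\in\mathcal C_M\}$, fix a good pair, and let
$I=\{i_r+3,\dots,j_r\}$. We have
$j_r-i_r\le c_{2r}-c_{2r-1}=\sqrt n/|Z_0|+O(1)$, so \eqref{eq:r1} applies and
gives
\begin{equation}\label{eq:length}
 |I|=\frac{2\sqrt n}{3|Z_0|}+O(n^{1/3}).
\end{equation}

\emph{The first resampling step.}
For $i\in I$, the integer $G_0^{i-1}$ lies strictly between $c_{2r-1}$ and
$c_{2r}$. Every initial $\lb$ in $I$ thus receives two copies. For an interval
$J=\{i+1,\dots,j\}\subset I$, it follows that
\begin{equation}\label{eq:K}
 K_j-K_i=A(G_0^j)-A(G_0^i)-2B(J).
\end{equation}
Since $G_0^j-G_0^i=|J|+2B(J)$ and $n/T_0=2/3+O(n^{-1/2})$, we obtain
\begin{equation}\label{eq:half}
 K_j-K_i=|J|/2+O(n^{1/3}).
\end{equation}
Equation \eqref{eq:K} also shows that $(-1)^{K_i}$ equals $(-1)^{A(G_0^i)}$ on
$I$, up to a constant sign. On $(c_{2r-1},c_{2r}]$ the function $(-1)^{A(c)}$
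has period $3$. It changes sign twice in each period, because $A$ increases by
$2$ in steps of $0$ or $1$. Its sum over a period is therefore $\pm1$. By
\eqref{eq:r2}, there is a sign $\kappa$, the same for all intervals
$J\subset I$, such that
$\sum_{i\in J}(-1)^{K_i}=\kappa|J|/3+O(n^{1/3})$. The non-zero terms of
$\alpha_i(-1)^{K_i}$ alternate in sign, so
\begin{equation}\label{eq:bias}
 \sum_{i\in J}(1-\alpha_i)(-1)^{K_i}=\kappa|J|/3+O(n^{1/3}).
\end{equation}
The non-zero terms of $(1-\alpha_i)(-1)^{i-K_i}$ also alternate. With
\eqref{eq:r3}, this gives
\begin{equation}\label{eq:nobias}
 \sum_{i\in J}(1-\alpha_i)(-1)^{i-K_i}W_i=O(n^{1/3}).
\end{equation}

\emph{The second and third steps.}
By \eqref{eq:G}, \eqref{eq:r1} and \eqref{eq:half}, we have
$G_k^i-G_k^{i_r}=2(i-i_r)+O(n^{1/3})$ for $i\in I$ and $k=1,2$. Hence
\begin{equation}\label{eq:linear}
 2U_k+\delta_kG_k^i=v_k^r+Z_k(i-i_r)/\sqrt n+O(n^{-1/6}).
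\end{equation}
Let $S_k(i)=\sq\big(v_k^r+Z_k(i-i_r)/\sqrt n\big)$. On $I$, the affine
function in \eqref{eq:linear} ranges over an interval of length $O(1)$, and
its slope is at least $1/(M\sqrt n)$ in absolute value. It follows that
$(-1)^{L_k^i}=S_k(i)$ for all but $O(n^{1/3})$ indices $i\in I$. Since $L_k^i$
is monotone, $I$ contains $O(1)$ jumps. The flip leaves $\delta_1$ unchanged
and changes each $G_1^i$, $i\in I$, by at most $3$. Both statements thus
remain true after the flip, with the same functions $S_k$.

Now $G_1^i\equiv i-K_i$ and $G_2^i\equiv i$ modulo $2$. By \eqref{eq:parity},
for all but $O(n^{1/3})$ indices $i\in I$, the $i$th term of \eqref{eq:Y}
equals
\[
 \tfrac14(1-\alpha_i)\left\{1+(-1)^{i-K_i}S_1(i)\right\}
 \left\{W_i+(-1)^iS_2(i)\right\}.
\]
On $I$, the flip preserves $\alpha_i$ and reverses the parity of $K_i$, by
\eqref{eq:shift}. It affects at most four terms outside $I$. Therefore
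\[
 \Delta_r=\frac12\sum_{i\in I}(1-\alpha_i)
 \left\{(-1)^{i-K_i}W_iS_1(i)+(-1)^{K_i}S_1(i)S_2(i)\right\}+O(n^{1/3}).
\]
Split $I$ into $O(1)$ intervals on which $S_1$ and $S_2$ are constant.
Applying \eqref{eq:bias} and \eqref{eq:nobias} on each of them gives
\[
 \Delta_r=\frac\kappa6\sum_{i\in I}S_1(i)S_2(i)+O(n^{1/3}).
\]
By \eqref{eq:length}, the last sum is $\sqrt n\,H(Z,v^r)+O(n^{1/3})$.
\end{proof}

We conclude with Erd\H{o}s's form of the Littlewood--Offord inequality
\cite{erdos}. It states that if $d_1,\dots,d_m$ are real numbers with
$|d_j|\ge d>0$, and the $\epsilon_j$ are i.i.d.\ uniform on $\{0,1\}$, then
$\sum_j\epsilon_jd_j$ lies in any given half-open interval of length $d$ with
probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Fix $\eta>0$. By Lemma~\ref{lem:Z}, choose $M$ such that
$\limsup_n\PP(Z\notin\mathcal C_M)\le\eta$.

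The function $H$ is continuous on $\mathcal C_M\times[0,2]^2$. For fixed
$(z_1,z_2,v)$, the integral defining it is piecewise linear in its upper
limit, with slopes $\pm1$. It therefore vanishes for at most countably many
$z_0$. Hence the Lebesgue measure of the compact set
\[
 \mathcal D_h=\{(z,v)\in\mathcal C_M\times[0,2]^2:|H(z,v)|\le h\}
\]
tends to zero as $h\downarrow0$. Let $v$ be uniform on $[0,2]^2$ and
independent of $Z$. By Lemma~\ref{lem:Z} and the portmanteau theorem, we can
choose $h>0$ such that
\[
 \limsup_n\PP\big((Z,v)\in\mathcal D_h\big)\le\eta/400 .
\]

Condition on the initial letters, $U_0$, $(V_j)$ and $(W_i)$. This fixes $Z$,
$R$ and the good pairs, while each $v^r$ is uniform modulo $2$ on the square.
Let $Q$ count the good pairs with $|H(Z,v^r)|\le h$. Markov's inequality,
applied conditionally, gives for large $n$
\[
 \PP(Z\in\mathcal C_M,\ Q>R/400)\le400\,\PP\big((Z,v)\in\mathcal D_h\big).
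\]
Combine this with Lemmas~\ref{lem:many} and~\ref{lem:size}. Outside an event
of probability at most $2\eta+o(1)$, at least $\sqrt n/(800M)$ indices $r$
satisfy $|\Delta_r|\ge h\sqrt n/7$.

Now use Lemma~\ref{lem:flip}, and apply the Littlewood--Offord inequality to
the $\epsilon_r$ with these indices, conditionally on all other variables. A
closed interval of length $2\varepsilon n^{3/4}$ is covered by at most
$14\varepsilon n^{1/4}/h+1$ half-open intervals of length $h\sqrt n/7$. Thus
\[
 \sup_x\PP\big(|Y-x|\le\varepsilon n^{3/4}\big)
 \le2\eta+o(1)+\left(\frac{14\varepsilon n^{1/4}}h+1\right)
 \frac{\sqrt{800M}}{n^{1/4}} .
\]
Let $n\to\infty$, then $\varepsilon\downarrow0$, and finally
$\eta\downarrow0$.
\end{proof}

\subsection{The Upper Bound}

Whatever the storage rule, the particles at time $k$ are independent given the
past. We show that the fluctuations of their total weight limit any resonance
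with the sampling grid. The effect of this random normalization on fractional
parts of cumulated weights is also central to \cite{fj}. The proof uses the
Fourier expression for the variance of a randomly shifted grid, as in
\cite{ll}, and the device from Gallagher's proof of the large sieve
\cite{gallagher}. We omit the time index.

\begin{lem}\label{lem:upper}
Let $\xi^1,\dots,\xi^n$ be independent, and let $0<g\le1$ and $|f|\le1$.
Suppose that $\sum_i\Var g(\xi^i)\ge\sigma^2n$ with $\sigma>0$. Then the
counts \eqref{eq:counts} satisfy
\[
 \PE\bigg[\Big(\sum_{i=1}^nf(\xi^i)\big\{N^i-ng(\xi^i)/T\big\}\Big)^2\bigg]
 \le Cn^{3/2},
\]
where $C$ depends only on $\sigma$.
\end{lem}

\begin{proof}
Each term of the sum is at most $1$ in absolute value, so we may take $n$
large. Split $\{1,\dots,n\}$ into four consecutive blocks such that the total
weight of each has variance at least $\sigma^2n/5$. Let $m$ be the last index
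of the second block, and let $D$ be the part of the sum with $i\le m$.
Reversing the order of the particles and replacing $U$ by $1-U$ almost surely
leaves the count of each particle unchanged. It is thus enough to bound
$\PE[D^2]$. We condition on $\xi^1,\dots,\xi^m$ throughout.

Let $\bar T$ be the conditional mean of $T$. We claim that
\begin{equation}\label{eq:local}
 \PP(|T-x|\le1)\le\frac{Cn^{-1/2}}{1+(x-\bar T)^2/n},\qquad x\in\mathbb R .
\end{equation}
By the Berry--Esseen theorem, the weight of the third block lies in any given
interval of length $2$ with probability at most $Cn^{-1/2}$, and so does the
weight of the fourth. If $|x-\bar T|\ge2$ and $|T-x|\le1$, one of these two
weights differs from its mean by at least $|x-\bar T|/4$. Applying Chebyshev's
inequality to that weight and the preceding bound to the other proves
\eqref{eq:local}.

Since $\Var g(\xi^i)\le\PE g(\xi^i)$, we have $\bar T\ge2\sigma^2n/5$. The
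event $\{T<\sigma^2n/5\}$ thus has probability at most $C/n$ and contributes
at most $Cn$ to $\PE[D^2]$. Outside this event, $\theta=n/T$ lies in
$[1,5/\sigma^2]$.

Let $F$ equal $f(\xi^i)$ on $(G^{i-1},G^i]$ for $i\le m$, and zero elsewhere.
Its Fourier transform is $\widehat F(t)=\int F(s)e^{-2\pi\mathrm i ts}\,ds$.
We have
\[
 D=\sum_{j\in\mathbb Z}F\big((j-U)/\theta\big)-\theta\widehat F(0),
\]
and Parseval's identity in the variable $U$ gives
\begin{equation}\label{eq:parseval}
 \PE[D^2\mid\xi^1,\dots,\xi^n]
 =2\theta^2\sum_{p\ge1}|\widehat F(p\theta)|^2 .
\end{equation}
Since $|\widehat F(t)|\le n/(\pi|t|)$, the terms with $p>\sqrt n$ contribute
at most $Cn^{3/2}$.

For $p\le\sqrt n$, the point $p\theta$ lies in some $I_l=[l/n,(l+1)/n)$ with
$n\le l\le Cn^{3/2}$. Because $T\le n\le l$, the event $\{p\theta\in I_l\}$
implies $|T-pn^2/l|\le1$. For fixed $l$, the points $pn^2/l$ are at least
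$\sqrt n/C$ apart. Hence \eqref{eq:local} gives
$\sum_p\PP(p\theta\in I_l)\le Cn^{-1/2}$. The function $F$ is fixed by the
conditioning, so the remaining terms of \eqref{eq:parseval} contribute at most
\[
 Cn^{-1/2}\sum_l\sup_{I_l}|\widehat F|^2
 \le Cn^{-1/2}\left(n\int|\widehat F|^2
 +2\int|\widehat F|\,|\widehat F'|\right).
\]
As $|F|\le1$ and $F$ vanishes outside $[0,n]$, Plancherel's theorem gives
$\|\widehat F\|_2\le n^{1/2}$ and $\|\widehat F'\|_2\le2\pi n^{3/2}$. The last
display is therefore at most $Cn^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use induction on $k$, and normalize so that $g_k\le1$ and $|f|\le1$. Let
$\hat\pi$ be the empirical measure of $\xi_k^1,\dots,\xi_k^n$. Let
$\pi=\phi_{k-1}q$, or $\pi=\nu_0$ if $k=0$. For $|u|\le1$, given the past,
$\hat\pi(u)$ has variance at most $1/n$ and mean $\hat\phi_{k-1}(qu)$, or
$\nu_0(u)$ if $k=0$. Hence $\PE[(\hat\pi(u)-\pi(u))^2]\le Cn^{-1/2}$. The
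weighted estimate obeys the same bound, because
\[
 \left|\frac{\hat\pi(g_kf)}{\hat\pi(g_k)}-\phi_k(f)\right|
 \le\frac{|\hat\pi(g_kf)-\pi(g_kf)|+|\hat\pi(g_k)-\pi(g_k)|}{\pi(g_k)} .
\]
It remains to bound the resampling error
$\hat\phi_k(f)-\hat\pi(g_kf)/\hat\pi(g_k)$. For $k=0$, Lemma~\ref{lem:upper}
applies directly. For $k\ge1$, let $w=q(g_k^2)-(qg_k)^2$. The conditional
variances of the weights sum to $n\hat\phi_{k-1}(w)$. By the induction
hypothesis and Chebyshev's inequality,
$\hat\phi_{k-1}(w)<\phi_{k-1}(w)/2$ has probability at most $Cn^{-1/2}$. On
that event, bound the resampling error by $2$. On its complement, apply
Lemma~\ref{lem:upper} conditionally, with $\sigma^2=\phi_{k-1}(w)/2$.
\end{proof}

\subsection{Exact Rates}

Theorems~\ref{thm:A}, \ref{thm:B} and~\ref{thm:upper} together give the
following.

\begin{cor}\label{cor}
Use systematic resampling with any in-place rule.
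\begin{enumerate}
\item[(i)] In Model B, the sequence
$n^{1/4}\{\hat\phi_2(f_\lb)-\phi_2(f_\lb)\}$ is bounded in $L^2$, and none of
its limit laws has an atom. In particular,
$\sqrt n\,|\hat\phi_2(f_\lb)-x_n|\to\infty$ in probability for every
deterministic sequence $(x_n)$.
\item[(ii)] The mean square errors of $\hat\phi_1(f_\lb)$ in Model A and of
$\hat\phi_2(f_\lb)$ in Model B are of exact order $n^{-1/2}$.
\end{enumerate}
\end{cor}

For comparison, it is shown in \cite[Section~3]{dcm} that multinomial,
residual and stratified resampling have conditional variance at most
$\|f\|_\infty^2/n$ for every input. Using this bound in place of
Lemma~\ref{lem:upper} in the induction above gives a mean square error
$O(1/n)$ for these schemes, under any storage rule. In both examples, in-place
systematic resampling therefore needs of the order of $n^2$ particles to match
what they achieve with $n$.

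The slow rate is not caused by forming the estimate after resampling. Append
to Model B an observation with likelihood $g_3=1+f_\lb$. The weighted estimate
of $\phi_3(f_\lb)$, before resampling, is $2Y/(n+Y)$. The usual estimate of
the likelihood is
\[
 \prod_{k=0}^3\frac{T_k}n=\{6+O_P(n^{-1/2})\}(1+Y/n).
\]
Both have errors of exact order $n^{-1/4}$ in probability.

The hidden chain of Model B can also be made uniformly ergodic. Add a clock
that starts at $0$ and runs through $0,1,2$. When the clock reads $2$, let the
chain jump to a uniform draw from all twelve states. The third power of the
new transition matrix is positive, and nothing has changed up to time $2$.

\section{Conclusions}

The alternating configuration of \cite{dcm} does not have to be supplied from
outside. A bootstrap filter that resamples systematically and in place can
build noisy versions of it from an i.i.d.\ sample. In one fixed four-state
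model this makes the typical error of order $n^{-1/4}$. The variance
comparison of \cite{dcm} thus cannot be extended to this algorithm, even on
average over the populations it generates and up to a constant factor. The
same is true of the central limit theorem. Under Assumption~\ref{ass} the
filter remains consistent at each fixed time, and no storage rule gives a rate
slower than $n^{-1/4}$.

We have not identified the limit law in Model B. We also do not know whether a
typical error of order $n^{-1/4}$ can occur when all transition probabilities
are positive, or whether in-place storage can give a slower rate when
Assumption~\ref{ass}(ii) fails.

\begin{thebibliography}{99}

\bibitem{carpenter}
J.~Carpenter, P.~Clifford, and P.~Fearnhead.
Improved particle filter for nonlinear problems.
\emph{IEE Proc. Radar Sonar Navig.}, 146:2--7, 1999.

\bibitem{chopin}
N.~Chopin.
Central limit theorem for sequential Monte Carlo methods and its application
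to Bayesian inference.
\emph{Ann. Statist.}, 32:2385--2411, 2004.

\bibitem{cssv}
N.~Chopin, S.~S. Singh, T.~Soto, and M.~Vihola.
On resampling schemes for particle filters with weakly informative
observations.
\emph{Ann. Statist.}, 50:3197--3222, 2022.

\bibitem{delmoral}
P.~Del~Moral.
\emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{dcm}
R.~Douc, O.~Capp\'e, and E.~Moulines.
Comparison of resampling schemes for particle filtering.
arXiv:cs/0507025, 2005.

\bibitem{erdos}
P.~Erd\H{o}s.
On a lemma of Littlewood and Offord.
\emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{fj}
R.~Flenghi and B.~Jourdain.
Central limit theorem for the stratified resampling mechanism.
arXiv:2308.02186, 2023.

\bibitem{gallagher}
P.~X. Gallagher.
The large sieve.
\emph{Mathematika}, 14:14--20, 1967.

\bibitem{gcw}
M.~Gerber, N.~Chopin, and N.~Whiteley.
Negative association, ordering and convergence of resampling methods.
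\emph{Ann. Statist.}, 47:2236--2260, 2019. arXiv:1707.01845.

\bibitem{gordon}
N.~Gordon, D.~Salmond, and A.~F.~M. Smith.
Novel approach to nonlinear/non-Gaussian Bayesian state estimation.
\emph{IEE Proc. F}, 140:107--113, 1993.

\bibitem{ll}
P.~L'Ecuyer and C.~Lemieux.
Variance reduction via lattice rules.
\emph{Management Sci.}, 46:1214--1235, 2000.

\bibitem{madow}
W.~G. Madow and L.~H. Madow.
On the theory of systematic sampling, I.
\emph{Ann. Math. Statist.}, 15:1--24, 1944.

\bibitem{mlj}
L.~M. Murray, A.~Lee, and P.~E. Jacob.
Parallel resampling in the particle filter.
\emph{J. Comput. Graph. Statist.}, 25:789--805, 2016. arXiv:1301.4019.

\end{thebibliography}

\end{document}
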